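\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Streaming Weighted Quantiles with One Buffer and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ivkin, Liberty, Lang, Karnin and Braverman showed that all $\eps$-approximate quantiles of a weighted stream can be found, with high probability, in space $O(\frac1\eps\sqrt{\log 1/\eps})$ and worst-case update time $O(\log 1/\eps)$. Their proof extends the compactor hierarchy and the sampler of Karnin, Lang and Liberty. This paper proves the same guarantee with a sketch that has neither. The sketch is a single buffer. When the buffer fills, every entry stakes its weight, capped at the median weight, in a fair lottery with three neighbors. One potential function bounds the error of the whole run, and the only probabilistic tools are Hoeffding's lemma and Markov's inequality.
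\end{abstract}

\section{Introduction}

Quantiles describe a distribution without assuming anything about its shape, and they are often needed for data too large to keep. In many applications the data points carry weights, such as packet sizes or the importance of training examples.

The problem is as follows. A stream $(a_1,w_1),\dots,(a_n,w_n)$ is fixed in advance and read once. The items $a_t$ come from a totally ordered universe and may only be stored and compared. The weights $w_t$ are arbitrary positive numbers. Neither $n$ nor the total weight $W=\sum_t w_t$ is known to the algorithm. A \emph{prefix} is a downward closed subset $P$ of the universe, such as $\{y:y<x\}$ or $\{y:y\le x\}$, and its \emph{rank} is $R(P)=\sum_{t:a_t\in P}w_t$. An item $x$ is an $\eps$-approximate $\phi$-quantile, for $\phi\in[0,1]$, if\footnote{In \cite{ILLKB} both inequalities are written with $R(<x)$. One heavy item can make that impossible to satisfy, so we use the usual convention for ties, cf.~\cite{AJPS}. The rank guarantee \eqref{eq:goal} does not depend on the convention.}
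\[
R(<x)\le(\phi+\eps)W\qquad\text{and}\qquad R(\le x)\ge(\phi-\eps)W .
\]
It is enough to maintain a small list of weighted items, of total weight $W$, whose rank function $\hat R$ satisfies
\begin{equation}\label{eq:goal}
|\hat R(P)-R(P)|\le\eps W\qquad\text{for every prefix }P.
\end{equation}
Indeed, the smallest stored $x$ with $\hat R(\le x)\ge\phi W$ also has $\hat R(<x)\le\phi W$, so it is a valid answer. As in \cite{ILLKB}, an item or a weight takes $O(1)$ space, and a comparison, an arithmetic operation or a biased coin flip takes $O(1)$ time.

For unit weights, Manku, Rajagopalan and Lindsay \cite{MRL}, building on Munro and Paterson \cite{MP}, used space $O(\frac1\eps\log^2\eps n)$. Greenwald and Khanna \cite{GK} lowered this to $O(\frac1\eps\log\eps n)$. Agarwal et al.\ \cite{ACHPWY} gave a randomized mergeable sketch of size $O(\frac1\eps\log^{3/2}\frac1\eps)$. Karnin, Lang and Liberty \cite{KLL} reached $O(\frac1\eps\sqrt{\log 1/\eps})$ with what is now called the KLL sketch, and $O(\frac1\eps\log\log\frac1\eps)$ by combining it with \cite{GK}.

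Ivkin et al.\ \cite{ILLKB} extended KLL to weighted streams. Their main theorem \cite[Theorem~4.3]{ILLKB} gives all $\eps$-approximate quantiles with high probability, in space $O(\frac1\eps\sqrt{\log 1/\eps})$ and with worst-case update time $O(\log 1/\eps)$. Later, Assadi et al.\ \cite{AJPS} and Gribelyuk et al.\ \cite{GSWY} simplified the sketch of \cite{GK} and extended it to weights. Their space bounds grow with the stream, so they do not imply this theorem. Recent work on relative error \cite{DV} is still built on compactors. We know of no earlier proof of the theorem simpler than the one in \cite{ILLKB}.

Here we prove the guarantee of that theorem from scratch, for a different and simpler algorithm. We do not address the constant-factor improvements to KLL that also appear in \cite{ILLKB}.

\section{A view of the previous solutions}\label{sec:previous}

Randomized quantile sketches are built from fair bets between neighbors. Suppose that two adjacent items have weights $v$ and $v'$. We may give the weight $v+v'$ to the first with probability $v/(v+v')$, give it to the second otherwise, and discard the loser. Every rank keeps its expectation, and a rank changes only if its prefix separates the two items. Hence many bets on disjoint pairs of neighbors disturb a given rank no more than one bet does.

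The difficulty is to schedule the bets so that large ones are rare. The proof in \cite{ILLKB} does this with five components.
\begin{enumerate}
\item Items are divided into levels by weight. Each level is a \emph{compactor}, which pairs up its items and promotes the winners.
\item The capacities of the levels decrease geometrically from the top. The compactions are counted level by level, and their errors are summed as in \cite{KLL}.
\item The lowest levels are replaced by a weighted sampler, which has its own error analysis in \cite{KLL}.
\item A very heavy update shifts the whole hierarchy. The bottom levels are dropped, and the resulting bias is bounded separately.
\item For the worst-case time, compactions are delayed and then performed one pair at a time by a sweep.
\end{enumerate}

Sketches for frequent items need no such schedule. When the buffer of Misra and Gries \cite{MG} is full, every counter is decreased. For weighted streams, Anderson et al.\ \cite{ABLLRT} decrease every counter by the \emph{median} counter $m$. The lower half of the counters vanish, which frees space. The upper half each lose $m$, which cannot happen often because the total weight is limited. Our sketch uses the median in the same two ways.

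\section{Our Contribution}

Subtracting the median from every weight would ruin the ranks, because the losses add up along a prefix. We therefore hand the subtracted weight back, at random, to a nearby entry. This rule replaces components 1--4, and ordinary double buffering replaces component 5.

The ingredients have precedents. The median decrement is from \cite{ABLLRT}. Ting \cite{Ting} studied unbiased versions of sketches of the Misra--Gries type. Fair transfers between nearby keys are the basis of structure-aware sampling \cite{CCD1,CCD2} and of the weight-aware compactor of \cite{ILLKB}. Bounding the duration of a fair random walk by a quadratic potential is classical, and \cite{LM} is one algorithmic use of it. To our knowledge, what is new is the rule below and the fact that it attains the KLL bound with no schedule.

\subsection{Lotteries with capped stakes}

The sketch is a list $S$ of at most $4k$ entries $(x_i,v_i)$ with weights $v_i\ge0$. Equal items are kept as separate entries, and ties are broken by any fixed rule. The estimate $\hat R(P)$ is the total weight of the entries with $x_i\in P$. Algorithm~\ref{alg} is the whole update procedure.

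\begin{algorithm}[ht]
\caption{The lottery sketch}\label{alg}
\begin{algorithmic}[1]
\Function{Update}{$a,w$}
  \State append $(a,w)$ to $S$
  \State \textbf{if} $|S|=4k$ \textbf{then} \textsc{Round}()
\EndFunction
\Function{Round}{}
  \State $m\gets$ the $2k$-th smallest weight in $S$
  \State sort $S$ by item and cut it into $k$ groups of four consecutive entries
  \For{each group} \Comment{one \emph{lottery}}
    \State each entry $i$ moves $s_i=\min(v_i,m)$ from its weight into a pot $p=\sum_i s_i$
    \State if $p>0$, one entry wins the pot, entry $i$ with probability $s_i/p$
  \EndFor
  \State delete exactly $k$ entries of weight zero
\EndFunction
\end{algorithmic}
\end{algorithm}

Each lottery uses fresh randomness and preserves the weight of its group. For example, if $m=3$ and a group has weights $(1,3,8,2)$, the stakes are $(1,3,3,2)$. With probability $3/9$ the second entry wins, and the weights become $(0,9,5,0)$.

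\subsection{The two roles of the median}

At the start of a round at least $2k$ entries have weight at most $m$, and at least $2k$ have weight at least $m$. There are at most $k$ winners. So, whatever the outcomes of the lotteries:
\begin{itemize}
\item[(A)] at least $k$ entries end with weight zero;
\item[(B)] at least $k$ entries lose exactly $m$.
\end{itemize}
Fact (A) shows that the last line of Algorithm~\ref{alg} can always be executed. Fact (B) will show that $m$ is rarely large.

\subsection{Worst-case update time}\label{sec:time}

Rounds occur after updates $4k,5k,6k,\dots$. A round consists of two merge sorts, by weight and by item, and linear scans. It takes $O(k\log k)$ steps and $O(k)$ space.

We spread this work in the standard way \cite{Overmars}. The first $3k$ updates go directly into $S$. Later updates are written into two arrays of size $k$, used alternately. When an array fills, we start a job that moves its contents into $S$ and runs the round. Each of the next $k$ updates executes $O(\log k)$ steps of the job, so it is finished by the time the other array fills. A query completes the pending job and reads $S$ together with the waiting updates, which is exactly the list held by Algorithm~\ref{alg}. On every execution, the space is $O(k)$ and each update takes $O(\log k)$ time.

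\section{Weighted stream guarantee}

The analysis has two steps. The first bounds the error in terms of
\[
V=\sum_{\text{rounds}}m^2 ,
\]
and the second bounds $V$. Both use the same inequality.

\subsection{Summing fair bets}

Number the lotteries $j=1,\dots,N$ in the order they are held, and note that $N$ depends only on $n$ and $k$. Let $m_j$ be the median used in lottery $j$, and let $d_{j,i}$ be the change it makes to the weight of its $i$-th entry. The next lemma is the usual Azuma--Hoeffding argument \cite{Azuma,Hoeffding}, with ranges that may depend on the past.

\begin{lemma}\label{lem:bets}
Suppose that the numbers $c_j$ and $g_{j,1},\dots,g_{j,4}$ are determined before lottery $j$ is drawn, and that the four $g_{j,i}$ lie in an interval of length $c_j$. For any fixed $\lambda,L>0$, with probability at least $1-e^{-L}$,
\[
\sum_{j,i}g_{j,i}\,d_{j,i}\le2\lambda\sum_jc_j^2m_j^2+\frac L\lambda .
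\]
\end{lemma}

The proof is in Appendix~\ref{app}. A prefix splits at most one group in each round, so the lemma says that its error is of order $\sqrt V$.

\subsection{Bounding the medians}

In \cite{ABLLRT} the decrements consume weight, which bounds $\sum m$. Our lotteries conserve weight, but on average they consume any concave function of it. Let $B=2W/k$, and take a function that has second derivative $-1$ on $[0,B]$ and is constant afterwards. The stream supplies at most $BW$ of this potential. By (B), a round consumes at least $km^2/4$ of it in expectation. Lemma~\ref{lem:bets} turns this into a bound that holds with high probability.

\begin{lemma}\label{lem:V}
With probability at least $1-e^{-k/32}$ we have $V\le32W^2/k^2$.
\end{lemma}

The two lemmas give the main result.

\begin{theorem}\label{thm}
Let $\eps,\delta\in(0,1)$, $L=\ln\frac7{\eps\delta}$ and $k=\lceil32\max\{\sqrt L/\eps,\,L\}\rceil$. On any weighted stream, Algorithm~\ref{alg}, implemented as in Section~\ref{sec:time}, uses space $O(k)$ and worst-case update time $O(\log k)$. With probability at least $1-\delta$ it satisfies \eqref{eq:goal}, and so outputs all $\eps$-approximate quantiles.

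In particular, for $\eps\le\frac12$ and $\delta=\eps^c$ with any constant $c>0$, the space is $O(\frac1\eps\sqrt{\log1/\eps})$, and the worst-case and amortized update times are $O(\log1/\eps)$.
\end{theorem}

Both proofs are in Appendix~\ref{app}. The second paragraph of the theorem is the guarantee of \cite[Theorem~4.3]{ILLKB}: the tail bound used there is $\exp(-\Theta(\eps^2k^2))$, which in the stated space is also a constant power of $\eps$. It covers the weaker bounds of \cite[Theorem~4.1]{ILLKB} as well.\footnote{For general $\delta$, our space is $O(\sqrt L/\eps)$, as for KLL, whenever $L\le1/\eps^2$. For still smaller $\delta$ the term $L$ dominates and the KLL bound is better. That range lies outside the theorem of \cite{ILLKB}, whose space bound corresponds to $L=O(\log1/\eps)$.}

\section{Conclusion}

One buffer and one rule match the space and update time of the weighted KLL sketch. Light and heavy updates are treated alike, the estimates are unbiased, and the algorithm never consults $n$ or $W$. The level-by-level count, the sampler and the dropped levels are all replaced by one potential inequality, \eqref{eq:potential} below. We have not optimized the constants or run experiments, and we make no claim about practical accuracy relative to KLL.

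\appendix
\section{Deferred Proofs}\label{app}

We use Hoeffding's lemma \cite{Hoeffding}: if $X$ has mean zero and takes values in an interval of length $\ell$, then $\E e^{\lambda X}\le e^{\lambda^2\ell^2/8}$ for every real $\lambda$.

\begin{proof}[\bf Proof of Lemma~\ref{lem:bets}]
Condition on all lotteries before the $j$-th, and let $X_j=\sum_ig_{j,i}d_{j,i}$. If the pot is empty then $X_j=0$. Otherwise
\[
X_j=p\,g_{j,\mathrm{winner}}-\sum_is_i\,g_{j,i}.
\]
This has mean zero and lies in an interval of length $pc_j\le4m_jc_j$. By Hoeffding's lemma, $Z_j=\exp(\lambda X_j-2\lambda^2c_j^2m_j^2)$ has conditional expectation at most $1$. Hence $\E[Z_1\cdots Z_N]\le1$. By Markov's inequality, $Z_1\cdots Z_N\le e^L$ with probability at least $1-e^{-L}$. Take logarithms and divide by $\lambda$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:V}]
Let $B=2W/k$, where $W$ is the weight of the entire stream, and define
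\[
\psi(v)=\int_0^v\max(B-u,0)\,du,\qquad \Psi=\sum_{i\in S}\psi(v_i).
\]
The potential $\Psi$ starts at zero and is never negative. Appending an entry of weight $w$ raises it by at most $Bw$. Deleting an entry of weight zero does not change it.

Consider a round. Since $\psi$ is concave, an entry whose weight goes from $v$ to $v+d$ changes $\Psi$ by at most $\psi'(v)d$. If $v\le B$ and $d=-m$, the change is exactly $\psi'(v)d-m^2/2$, because $\psi(v)=Bv-v^2/2$ on $[0,B]$. At least $k/2$ entries are of this kind: by (B) at least $k$ have $d=-m$, and at most $W/B=k/2$ have $v>B$. Summing over the whole run gives, on every execution,
\begin{equation}\label{eq:potential}
0\le BW+M-\frac{kV}4,\qquad\text{where}\quad M=\sum_{j,i}\psi'(v_{j,i})\,d_{j,i}
\end{equation}
and $v_{j,i}$ is the weight of the $i$-th entry of lottery $j$ before it pays its stake.

The coefficients $\psi'(v_{j,i})$ lie in $[0,B]$. Apply Lemma~\ref{lem:bets} with $c_j=B$, $\lambda=1/(16B^2)$ and $L=k/32$. Each round has $k$ lotteries, so $\sum_jc_j^2m_j^2=kB^2V$. With probability at least $1-e^{-k/32}$ we get
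\[
M\le\frac{kV}8+\frac{kB^2}2 .
\]
Since $BW=kB^2/2$, inequality \eqref{eq:potential} then gives $kV/8\le kB^2$, that is, $V\le8B^2=32W^2/k^2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm}]
Space and time were bounded in Section~\ref{sec:time}.

Fix a prefix $P$ and a sign $\sigma\in\{+1,-1\}$. Let $g_{j,i}=\sigma$ if the $i$-th item of lottery $j$ lies in $P$, and $g_{j,i}=0$ otherwise. Only lotteries change $\hat R(P)-R(P)$, so $\sum_{j,i}g_{j,i}d_{j,i}=\sigma(\hat R(P)-R(P))$. The groups are consecutive in sorted order, so in each round at most one group has items both inside and outside $P$. Take $c_j=1$ for that group and $c_j=0$ for the others. Then $\sum_jc_j^2m_j^2\le V$, and by Lemma~\ref{lem:bets}, with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:one}
\sigma\bigl(\hat R(P)-R(P)\bigr)\le2\lambda V+\frac L\lambda,\qquad\text{where }\lambda=\frac{k\sqrt L}{8W}.
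\end{equation}
If $V\le32W^2/k^2$, the right side is at most $16W\sqrt L/k\le\eps W/2$.

We finish with the usual union bound. Identify prefixes that contain the same stream items, so that the prefixes form a finite chain. Cut $[0,W]$ into $r=\lceil2/\eps\rceil$ intervals of length at most $\eps W/2$. For each interval that contains the true rank of some prefix, let $P^-$ and $P^+$ be the smallest and largest such prefixes. They depend only on the stream. Require \eqref{eq:one} for every $(P^+,+1)$ and every $(P^-,-1)$, and require the conclusion of Lemma~\ref{lem:V}. These are at most $2r+1\le7/\eps$ events. Each fails with probability at most $e^{-L}$, since $k\ge32L$. So all of them hold with probability at least $1-\delta$.

In that case, any prefix $P$ lies between the $P^-$ and $P^+$ of its interval. Weights are nonnegative, so
\[
R(P)-\eps W\le R(P^-)-\frac{\eps W}2\le\hat R(P^-)\le\hat R(P)\le\hat R(P^+)\le R(P^+)+\frac{\eps W}2\le R(P)+\eps W,
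\]
which is \eqref{eq:goal}.

Finally, for $\eps\le\frac12$ and $\delta=\eps^c$ we have $L=O(\log1/\eps)$, and in particular $L=O(\sqrt L/\eps)$. Hence $k=O(\frac1\eps\sqrt{\log1/\eps})$ and $\log k=O(\log1/\eps)$.
\end{proof}

\end{document}
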